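\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\eps}{\varepsilon}

\title{The Limits of Persuasion Platforms Beyond Two States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A persuasion platform chooses what a sender learns about users before the sender tries to persuade them to adopt a product. With two states, Arieli, Madmon and Tennenholtz showed that the platform can give users all the surplus that an uninformed sender fails to capture. We determine when a constant fraction of this benchmark can be guaranteed in their model with one bad state and several good states, for finitely many user types who are skeptical at the prior. Fix the probability of the bad state. If the sender runs one experiment per segment, a constant fraction can be guaranteed with three states, but not with four or more. If the sender offers menus of experiments, it cannot be guaranteed even with three. The same construction applies to price discrimination: when a monopolist optimally sells two goods to additive buyers with correlated values, segmentation guarantees no constant fraction of the Bergemann--Brooks--Morris consumer surplus. Finally, with 402 states, a varying prior and one experiment per segment, the users' best share of total surplus can tend to zero while the benchmark's share does not.
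\end{abstract}

\section{Introduction}

\paragraph{Persuasion platforms} A marketplace usually knows its users better than its sellers do. It decides how much of this knowledge to pass on, and a seller adapts its recommendations to what it is told. \citet{amt} model this as persuasion in two stages: a platform segments the users, and a sender then designs information about product quality for each segment. They show that when quality is binary, the probability of a recommendation behaves as a price. The platform therefore faces the segmentation problem of \citet{bbm}.

The consequence is strong. Let $G$ be the efficient total surplus minus the payoff of a sender who is told nothing. Users can never get more than $G$, because the sender may ignore the platform. With two states they can get all of it. Control of user data is then enough to remove every inefficiency and to direct the whole gain to users.

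\paragraph{More than two states} A product can be good in several ways, and users may value these differently. \citet[Section 3.4]{amt} consider one bad state and several good states, and state that their reduction extends to this case. It does not. Each good state acts as a separate good, which the sender may bundle with the others or sell apart (Section~\ref{sec:dictionary}). This leaves open whether the platform's power is special to two states, or whether some fixed part of it always survives.

\paragraph{Our contribution} We answer this question for every number of states. We assume finitely many user types and a bad state likely enough to keep users skeptical (condition~\eqref{eq:skeptic}). The table gives the fraction of $G$ that the platform can guarantee to users, over all instances with a fixed probability of the bad state. The first column is due to \citet{amt} and \citet{bbm}.

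\begin{center}
\begin{tabular}{lccc}
\toprule
In each segment the sender uses & 2 states & 3 states & 4 or more states\\
\midrule
one experiment & $1$ & positive (Thm.~\ref{thm:three}) & $0$ (Thm.~\ref{thm:four})\\
a menu of experiments & $1$ & $0$ (Thm.~\ref{thm:menu}) & $0$ (Thm.~\ref{thm:menu})\\
\bottomrule
\end{tabular}
\end{center}

The zeros hold for all segmentations, efficient or not, even if the sender breaks ties in favor of users. The positive entry holds even if it breaks ties against them. Our constant there is very small, and its role is to locate the threshold.

The second row is also a result about ordinary monopoly. With two goods and correlated additive values, the theorem of \citet{bbm} has no constant-factor analogue (Corollary~\ref{cor:monopoly}).

In the instances behind these zeros, $G$ is a vanishing share of total surplus. Theorem~\ref{thm:collapse} shows that with one experiment per segment this need not be so. With 402 states, and with the prior allowed to vary, $G$ can stay above a fixed positive share of total surplus while the users' best share tends to zero.

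\paragraph{Paper structure} Section~\ref{sec:related} reviews related work. Section~\ref{sec:model} sets out the model and translates it into pricing. Section~\ref{sec:single} treats one experiment, Section~\ref{sec:menus} treats menus, and Section~\ref{sec:discussion} concludes. The lemmas are proved in the appendix.

\section{Related Work}\label{sec:related}

Our sender has commitment power, as in \citet{kg}. The model, and the idea of reading probabilities as prices, come from \citet{amt}. Menus of experiments for a privately informed receiver are studied by \citet{kmzl} and \citet{cmg}, with the distribution of types held fixed.

The closest work concerns segmentation when the seller screens. \citet{hs22} characterize when a multiproduct market attains the benchmark exactly, and \citet{hs23} show that Pareto-improving segmentations exist generically. \citet{bhw} solve for the consumer-optimal segmentation with one-dimensional types and a continuum of qualities, and show that segmentation may be unable to raise consumer surplus above its initial level. We instead compare the best attainable level with the benchmark, for a fixed number of goods.

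\citet{km} make this comparison for a single good. They attain the benchmark with private deadlines or a public budget. With private budgets, they show that \emph{efficient} segmentations can lose almost all of it and that unrestricted ones can lose a factor of two. Corollary~\ref{cor:monopoly} gives an unbounded loss for unrestricted segmentations, without budgets. Other departures from \citet{bbm} involve several bidders \citep{abmw} or a privately informed seller \citep{dltz}.

Several of our tools are familiar. One experiment corresponds to a fractional version of the partition mechanisms of \citet{bilw}. Placing types at widely separated scales is the device that \citet{hn} use to show that simple mechanisms guarantee no fraction of the optimal revenue from two goods. We bound revenue by adding incentive constraints along a flow, as in \citet{cdw}. The proof of Theorem~\ref{thm:three} starts from the standard supporting hyperplane of a concave envelope, and its segments resemble the equal-revenue markets of \citet{bbm}.

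\section{Persuasion Platforms with Several Good States}\label{sec:model}

\subsection{The Model}

The states are $\omega_0,\dots,\omega_k$, with a full-support prior $\mu$. User types form a finite set $\Theta\subset\mathbb R^k_{++}$ and are independent of the state. A user of type $\theta$ who adopts gets $-1$ in the bad state $\omega_0$ and $\theta_l$ in the good state $\omega_l$, and the sender gets $1$. Without adoption both get $0$. We assume that users are skeptical:
\begin{equation}\label{eq:skeptic}
\sum_{l=1}^k\mu_l\max_{\theta\in\Theta}\theta_l\le\mu_0 .
\end{equation}
For $k=1$ this says that the persuasion thresholds of \citet{amt} are at most one.

The population is a vector $x^*$ of positive masses on $\Theta$. Our statements concern ratios, so we do not normalize it. A platform policy is a finite list of \emph{segments} $x\ge0$ that add up to $x^*$. The sender observes the segment and best responds in one of two regimes.
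\begin{enumerate}
\item \emph{One experiment.} It commits to a map from states to distributions over finitely many messages. The user sees the message and decides whether to adopt.
\item \emph{Menus.} It commits to finitely many experiments. The user picks one, sees its message, and decides whether to adopt.
\end{enumerate}
Users break ties in favor of the sender.

Let $\Rev(x)$ be the sender's optimal payoff in segment $x$. The efficient surplus and the benchmark are
\[
W=\sum_\theta x^*_\theta\sum_{l=1}^k\mu_l(1+\theta_l),\qquad G=W-\Rev(x^*).
\]
Let $\OPT^+$ and $\OPT^-$ be the suprema of total user utility over platform policies, when the sender breaks ties for and against users respectively. Then $\OPT^-\le\OPT^+\le G$.

\subsection{From Probabilities to Valuation Vectors}\label{sec:dictionary}

Identify type $\theta$ with the vector $v$ given by $v_l=\mu_l(1+\theta_l)$, and write $|v|=\sum_lv_l$. Condition~\eqref{eq:skeptic} becomes $\sum_l\max_vv_l\le1$. We regard $v$ as an additive valuation for $k$ divisible goods, each in unit supply.

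\begin{definition}
A \emph{tariff} is a finite list of bundles $q\in\mathbb R^k_+$ adding up to $(1,\dots,1)$, each with a price $p\ge0$. Type $v$ buys every bundle with $v\cdot q\ge p$. A \emph{lottery menu} is a finite set of options $(q,p)\in[0,1]^k\times\mathbb R_+$ that includes $(0,0)$. Type $v$ buys one option maximizing $v\cdot q-p$, the most expensive in case of a tie.
\end{definition}

Optimal tariffs and lottery menus exist, since both problems reduce to finite linear programs.

\begin{lemma}\label{lem:dictionary}
In every segment, optimal experiments and optimal tariffs generate the same payoffs for the sender and for the types present. The same holds for optimal menus of experiments and optimal lottery menus. In both cases, each type present has utility at most $\sum_l(\max_vv_l-\min_vv_l)$.
\end{lemma}

From now on we work with prices. Write $U_v$ for the utility, or \emph{rent}, of type $v$, and $\ell_v$ for $|v|$ minus its payment. This \emph{loss} is the rent plus the value that $v$ does not receive. In segment $x$ the sender minimizes $x\cdot\ell$, and $G=\min x^*\cdot\ell$.

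Conversely, any finite set of positive vectors arises from an instance: rescale so that $\sum_l\max_vv_l\le1$, and choose $0<\mu_l<\min_vv_l$. If all the vectors are close enough to one positive vector $P$, then any $\mu_0\in(0,1)$ is possible: rescale to $|P|=1-\mu_0/2$ and put $\mu_l=(1-\mu_0)P_l/|P|$. Splitting a good into identical parts raises $k$ and changes no payoff.

The lemma shows why the reduction to one good fails. That reduction needs the sender always to find it optimal to sell the whole supply at some type's value. Take types proportional to $(1,1)$ and $(2,10)$, with masses $0.7$ and $0.3$. Such policies earn $2$ or $3.6$, whereas separate prices $1$ and $10$ earn $4$. So the first hypothesis of Proposition~1 in \citet{amt} can fail in their example with several good states. Their binary-state theorem is unaffected.

\section{One Experiment per Segment}\label{sec:single}

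\subsection{What the Platform Can Guarantee}

\begin{theorem}\label{thm:three}
With one experiment per segment and $k=2$, every instance satisfies
\[
\OPT^-\ge10^{-10}\max\{\mu_1,\mu_2\}\,G\ge\tfrac12\,10^{-10}(1-\mu_0)\,G .
\]
\end{theorem}

\begin{theorem}\label{thm:four}
With one experiment per segment, for every $k\ge3$, $\mu_0\in(0,1)$ and $n\ge2$, some instance with $n+1$ types has $G>0$ and $\OPT^+\le5G/n$.
\end{theorem}

\begin{theorem}\label{thm:collapse}
With one experiment per segment and $k=401$, there is a constant $c>0$ such that, for every $\eps>0$, some instance has $G\ge cW$ and $\OPT^+\le\eps W$. Its prior depends on $\eps$.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:three}}

We show that if no segment gives users much, then a single tariff leaves little to any type.

\begin{definition}
A positive vector $\lambda=(\lambda_v)$ is a \emph{ceiling} if every segment $x$ has an optimal tariff with $x\cdot U\le\lambda\cdot x$.
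\end{definition}

Any vector above a ceiling is a ceiling. We use ceilings only through the first of the following two lemmas.

\begin{lemma}\label{lem:boost}
Let $\lambda$ be a ceiling. Suppose that $a,x\ge0$ and that every tariff satisfies $a\cdot U+x\cdot\ell\ge g$. If $\ell^0$ is the loss vector of any tariff and $K>0$, then
\[
g\le\lambda\cdot a+K\lambda\cdot x+\frac{a\cdot\ell^0}{K}+x\cdot\ell^0 .
\]
\end{lemma}

\begin{lemma}\label{lem:line}
Let $k=2$, let $\lambda$ be a ceiling, and let $S$ be a set of types. Suppose that a bundle $Q^0$ with largest coordinate $1$ satisfies $(v-w)\cdot Q^0\le\lambda_v$ for all $v,w\in S$. Then some tariff has $\ell_v\le10^8\lambda_v$ for all $v\in S$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:three}]
Assume $\mu_2\ge\mu_1$. As a function of the population, $\OPT^-$ is nonnegative, concave and homogeneous. Take a supergradient at $x^*$ and raise each coordinate slightly. This gives a ceiling $\lambda$ with $\lambda\cdot x^*$ arbitrarily close to $\OPT^-$. It therefore suffices to find a tariff with $\ell_v\le100C\lambda_v/\mu_2$ for all $v$, where $C=10^8$.

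Let $S=\{v:v_2>100C\lambda_v\}$. Types outside $S$ meet the bound under every tariff, since $\ell_v\le1\le v_2/\mu_2$. So assume $S\neq\emptyset$, and let
\[
\delta=\min_{Q\ge0,\;|Q|=1}\ \max_{v,w\in S}\big[(v-w)\cdot Q-4\lambda_v\big].
\]
Fix a minimizer $Q$ and put $e_v=v\cdot Q-\min_{w\in S}w\cdot Q$ for $v\in S$. Apply Lemma~\ref{lem:line} to a multiple of $Q$, with the ceiling raised to $\lambda_v+2e_v$ on $S$. We obtain a tariff with $\ell^0_v\le C(\lambda_v+2e_v)$ on $S$. If $\delta\le0$, then $e_v\le4\lambda_v$ and we are done.

Suppose $\delta>0$. The definition of $\delta$ is a zero-sum game in which the minimizer has two pure strategies. So the maximizer has an optimal mixture of at most two pairs $(v,w)$. Each of these $w$ has $e_w=0$. Let $a$ be the distribution of $v$, and put $g=a\cdot e=\delta+4\lambda\cdot a$. Optimality gives $\mathbb E[(v-w)\cdot q]\ge g|q|$ for all $q\ge0$.

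Put $x_w=g/w_2$ on these at most two types $w$, so that $\lambda\cdot x\le g/(50C)$. If all of them buy a bundle $q$, it contributes at least $gq_2$ to $a\cdot U$. Otherwise it contributes at least $gq_2$ to $x\cdot\ell$. Hence every tariff has $a\cdot U+x\cdot\ell\ge g$. Lemma~\ref{lem:boost} with $K=12C$ gives
\[
g\le\frac g4+\frac{12g}{50}+\frac{g/4+2g}{12}+\frac g{50}<g,
\]
a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:four}}

The instance has a common type $P$ and $n$ rare types near it. Each rare type adds one increment to the sender's loss. Their distances from $P$ lie on very different scales, so any given rent for $P$ is relevant to just one of them. The sender can then halve that rent at the cost of a single increment.

Fix $n$, then a large $M\ge2n$, then a small $\eps$. Constants in $O(\cdot)$ depend only on $n$ and $M$. For $0\le j\le n$ let
\[
\phi_j=M^{3^n-3^{n-j}},\qquad \rho_j=1-\frac j{2n},\qquad \kappa=\frac1{\phi_n}.
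\]
Then $\phi_0=1$, and the ratios $\phi_{j-1}/\phi_j$ increase with $j$ and are at most $M^{-2}$.

Describe a bundle of three goods by $a=q_1$, $b=(q_2-q_3)/2$ and $t=(q_2+q_3)/2$. Bundles are the triples $(a,b,t)$ with $a\ge0$ and $|b|\le t$, and the supply is $(1,0,1)$. Define $P$, $u_j$ and the types $v^1,\dots,v^n$ by
\[
P\cdot q=\kappa a+t,\qquad u_j\cdot q=a+\phi_jb-\rho_jt,\qquad v^j=P-\eps^ju_j .
\]
We call $P\cdot q$ the \emph{size} of $q$. Note that $u_j\cdot q\le\phi_nP\cdot q$, and that $v^j$ buys $q$ at price $P\cdot q-e$ exactly when $\eps^ju_j\cdot q\le e$. The population has mass $\phi_n\eps^{-n}$ on $P$ and mass $x^*_j=\phi_n/\phi_{j-1}$ on $v^j$.

\begin{lemma}\label{lem:fourG}
In this instance $G\ge\frac12-O(\eps)$.
\end{lemma}

A \emph{division} is a finite list of bundles adding up to the supply. Say that $j$ \emph{accepts} $q$ if $u_j\cdot q\le0$, and \emph{rejects} it otherwise. Put $\lambda_1=\kappa/n$ and $\lambda_j=\kappa+6\phi_{j-2}/\phi_{j-1}$ for $j\ge2$.

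\begin{lemma}\label{lem:extend}
Let $1\le J\le n$. Every division can be replaced by one in which $J$ rejects total size at most $\lambda_J$, and the total size rejected by each $j<J$ grows by at most $\lambda_j$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:four}]
Fix a segment $x$ and an optimal tariff, with bundles $q^s$ priced at $P\cdot q^s-e_s$. By Lemma~\ref{lem:dictionary}, all types present have rent $O(\eps)$. Suppose that $P$ is present and that its rent $\eta=\sum_se_s^+$ is positive. Let $J$ be the integer with $\eps^{J+1/2}<\eta\le\eps^{J-1/2}$. We build a competing tariff in three steps.

First, put $\alpha=2\sqrt\eps$. Replace $q^s$ by $(1-\alpha)q^s+\alpha(e_s^+/\eta)(0,0,1)$, and add the bundle $(\alpha,0,0)$. This is a division. If $j<J$ and $v^j$ bought $q^s$, then $u_j\cdot q^s\le\sqrt\eps\,e_s^+/\eta$. Since $\rho_j\ge\frac12$, $j$ accepts the replacement.

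Second, if $1\le J\le n$, apply Lemma~\ref{lem:extend}.

Third, price each bundle $q$ at $(1-\eta/(2|P|))\,P\cdot q$. Every $v^j$ buys the bundles that $j$ accepts. If $j>J$, then $\eps^ju_j\cdot q\le\sqrt\eps\,\eta\,\phi_nP\cdot q$, so $v^j$ buys everything when $\eps$ is small.

The payment of $P$ has risen by at least $\eta/2$. Before the change, $v^j$ paid at most the size it bought plus $O(\eps)$. Now it pays the size it buys minus $O(\eps)$. So its payment has fallen by at most $\lambda_j+O(\sqrt\eps)$. The original tariff was optimal, and therefore
\[
x\cdot U\le\sum_{j=1}^nx_{v^j}\big(2\lambda_j+O(\sqrt\eps)\big).
\]
This also holds when $P$ is absent or has no rent. Summing over segments gives $\OPT^+\le2\sum_jx_j^*\lambda_j+O(\sqrt\eps)$.

Now $x_1^*\lambda_1=1/n$, and for $j\ge2$
\[
x_j^*\lambda_j=\frac1{\phi_{j-1}}+\frac{6\phi_n\phi_{j-2}}{\phi_{j-1}^2}=\frac1{\phi_{j-1}}+6M^{-1-3^{n-j+1}},
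\]
which tends to $0$ as $M\to\infty$. By Lemma~\ref{lem:fourG}, $\OPT^+\le5G/n$ for large $M$ and small $\eps$. Section~\ref{sec:dictionary} gives the instance for any $\mu_0$ and $k\ge3$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:collapse}}

We first allow zero values, and build a pricing problem with $G>0$ in which no optimal tariff of any segment leaves any rent. Full extraction needs slightly more of one good than is available. The sender can cover the shortage by withholding a little value from whichever type it likes, and this is always cheaper than conceding rent.

There is a type $H$, and there are seven \emph{ordinary} types for each of the $19$ strings $\xi\in\{0,1,2\}^3$ that contain a zero. For $r\in\{1,2,3\}$ and $m\in\{1,2\}$, let $N_{r,m}$ be the set of ordinary types with $\xi_r=m$. Give each ordinary type $i$ an index $r(i)$ at which its string is zero, and put $r(H)=1$. Let $\gamma=1/400$, $c_H=1-\gamma$, and $c_i=1$ for ordinary $i$. The goods are as follows, with $r=r(i)$ and all unlisted values zero.
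\begin{itemize}
\item For every type $i$, one unit of $B_i$, worth $1$ to $N_{r,1}\cup N_{r,2}$ and $\gamma$ to $i$.
\item For ordinary $i$, one unit of $Y_i$, worth $1$ to $N_{r,1}$, to $i$ and to $H$.
\item For ordinary $i$, one unit of $Z_i$, worth $1$ to $N_{r,2}$ and to $i$.
\item $\sum_ic_i-\frac12$ units of $T$, each worth $1$ to $H$.
\end{itemize}
There are $134+133+133+1=401$ goods. Rescaling the unit of $T$ makes its supply one.

\begin{lemma}\label{lem:collapse}
Every tariff satisfies $\sum_ic_i\ell_i\ge\frac\gamma2+\frac12\sum_iU_i$. For each type $i$, some tariff has $\ell_i=\gamma/(2c_i)$ and no other loss.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:collapse}]
Fix a segment $x$ and let $\nu=\min_ix_i/c_i$. By Lemma~\ref{lem:collapse} and $\ell_i\ge U_i$, every tariff has
\[
x\cdot\ell-\frac{\nu\gamma}2\ge\sum_i(x_i-\nu c_i)U_i+\frac\nu2\sum_iU_i\ge\frac12\,x\cdot U,
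\]
and some tariff makes the left side zero. So the least loss is $\nu\gamma/2$, and the total rent of any tariff is at most twice its revenue shortfall. In particular, optimal tariffs leave no rent. With $x_i^*=c_i$ we get $G=\gamma/2$.

To make values positive, add $\eps'$ to every type's value for the whole supply of every good. Optimal revenue does not fall. Take an optimal tariff for a perturbed segment $x$, and use it in the unperturbed problem with prices $(p-\eps'|q|)^+$. Each payment and each rent falls by at most $k\eps'$. Hence optimal revenue rose by at most $k\eps'|x|$, and the perturbed tariff has total rent at most $3k\eps'|x|$. The perturbed problem thus has $G\ge\gamma/2$ and $\OPT^+\le3k\eps'|x^*|$, while $W$ converges to a positive limit as $\eps'\to0$. Section~\ref{sec:dictionary} turns it into an instance.
\end{proof}

\section{Menus of Experiments}\label{sec:menus}

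\subsection{What the Platform Can Guarantee}

When the sender can elicit the user's type, the guarantee of Theorem~\ref{thm:three} disappears.

\begin{theorem}\label{thm:menu}
With menus, for every $k\ge2$, $\mu_0\in(0,1)$ and $n>50$, some instance with $2n+1$ types has $G>0$ and $\OPT^+\le50G/n$.
\end{theorem}

Lottery menus are the usual mechanisms of multi-good monopoly, so Lemma~\ref{lem:dictionary} yields the following.

\begin{corollary}\label{cor:monopoly}
A monopolist with zero costs sells two goods to additive buyers, using an optimal randomized mechanism in each segment. For every $n>50$ there is a market with $2n+1$ valuation vectors in which efficient surplus exceeds unsegmented revenue by some $G>0$, and every segmentation gives consumer surplus at most $50G/n$.
\end{corollary}

\subsection{Proof of Theorem \ref{thm:menu}}

Again there is a common type $P$ and a chain of rare types $N_1,\dots,N_n$, each relevant at its own scale of rent. Auxiliary types $A_i$ tie the options of consecutive members of the chain together.

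Let $\delta=n^{-5}$ and $d=\delta/(1-\delta)$, and for $0\le i\le n$ put
\[
s_i=n+1-i,\qquad c_i=\delta^{n+i},\qquad b_i=ic_i,\qquad H_i=\delta^{2i-1}.
\]
For $i\ge1$, the numbers $b_i$ decrease and satisfy $b_i\le H_i$. For small $\eps$, write $\langle s,h\rangle$ for the valuation $(1-\eps s,\ 1+\eps s+\eps h)$. Constants in $O(\cdot)$ depend only on $n$. For $1\le i\le n$, the types are
\[
P=\langle0,0\rangle,\qquad N_i=\langle s_i,-b_i\rangle,\qquad A_i=\langle s_i-d,H_i\rangle,
\]
with masses $\delta^{-n}/\eps$, $\ 3\delta^{i-1}$ and $2n\delta^{-n}$ respectively.

\begin{lemma}\label{lem:menuG}
For small $\eps$, this instance has $G\ge n\delta^n$.
\end{lemma}

\begin{lemma}\label{lem:menurent}
In every segment $x$, every optimal lottery menu satisfies
\[
x\cdot U\le16\delta^nx_{N_1}+28n^2\sum_{j=2}^n\delta^{n+2-j}x_{N_j}+O(\eps)\sum_{v\ne P}x_v .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:menu}]
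The bound in Lemma~\ref{lem:menurent} is linear in $x$. Summing it over segments gives, for small $\eps$,
\[
\OPT^+\le48\delta^n+84n^3\delta^{n+1}+O(\eps)\le50\delta^n .
\]
By Lemma~\ref{lem:menuG} this is at most $50G/n$. Section~\ref{sec:dictionary} gives the instance for any $\mu_0$ and $k\ge2$.
\end{proof}

\section{Discussion}\label{sec:discussion}

With two states, a sender who is made to serve reluctant users must leave rent to the others, and segmentation exploits this fully. With more states, the sender can instead change which good states it pools. Our examples show that this can be the better response in nearly every way that matters to users, in every segment at once. A platform that controls only user data may then recover almost none of the surplus that the sender fails to capture. This gives a further reason to study instruments that act on the sender's conduct, such as the reputation mechanism of \citet{amt}.

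These are worst-case results, and several questions remain. We do not know the right constant in Theorem~\ref{thm:three}, or whether it must depend on the prior. In Theorem~\ref{thm:four} the probability of one good state tends to zero, so a guarantee depending on the entire prior is not excluded. The number of states and the constant in Theorem~\ref{thm:collapse} are not optimized. Finally, all three constructions use correlated values, and we do not address independent ones.

\begin{thebibliography}{99}
\bibitem[Alijani et~al.(2022)]{abmw} R.~Alijani, S.~Banerjee, K.~Munagala and K.~Wang. The limits of an information intermediary in auction design. \emph{EC}, 2022.
\bibitem[Arieli et~al.(2023)]{amt} I.~Arieli, O.~Madmon and M.~Tennenholtz. Reputation-based persuasion platforms. arXiv:2305.16694, 2023.
\bibitem[Babaioff et~al.(2014)]{bilw} M.~Babaioff, N.~Immorlica, B.~Lucier and S.~M.~Weinberg. A simple and approximately optimal mechanism for an additive buyer. \emph{FOCS}, 2014.
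\bibitem[Bergemann et~al.(2015)]{bbm} D.~Bergemann, B.~Brooks and S.~Morris. The limits of price discrimination. \emph{American Economic Review}, 105(3):921--957, 2015.
\bibitem[Bergemann et~al.(2026)]{bhw} D.~Bergemann, T.~Heumann and M.~C.~Wang. Screening and segmenting: A consumer surplus perspective. arXiv:2401.12366, version of June 2026.
\bibitem[Cai et~al.(2016)]{cdw} Y.~Cai, N.~R.~Devanur and S.~M.~Weinberg. A duality based unified approach to Bayesian mechanism design. \emph{STOC}, 2016.
\bibitem[Castiglioni et~al.(2022)]{cmg} M.~Castiglioni, A.~Marchesi and N.~Gatti. Bayesian persuasion meets mechanism design: Going beyond intractability with type reporting. arXiv:2202.00605, 2022.
\bibitem[Deng et~al.(2026)]{dltz} Y.~Deng, Y.~Li, W.~Tang and H.~Zhang. The limits of price discrimination with a Bayesian seller. arXiv:2607.12615, 2026.
\bibitem[Haghpanah and Siegel(2022)]{hs22} N.~Haghpanah and R.~Siegel. The limits of multiproduct price discrimination. \emph{American Economic Review: Insights}, 4(4), 2022.
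\bibitem[Haghpanah and Siegel(2023)]{hs23} N.~Haghpanah and R.~Siegel. Pareto-improving segmentation of multiproduct markets. \emph{Journal of Political Economy}, 131(6), 2023.
\bibitem[Hart and Nisan(2019)]{hn} S.~Hart and N.~Nisan. Selling multiple correlated goods: Revenue maximization and menu-size complexity. \emph{Journal of Economic Theory}, 183, 2019.
\bibitem[Kamenica and Gentzkow(2011)]{kg} E.~Kamenica and M.~Gentzkow. Bayesian persuasion. \emph{American Economic Review}, 101(6):2590--2615, 2011.
\bibitem[Ko and Munagala(2022)]{km} S.-H.~Ko and K.~Munagala. Optimal price discrimination for randomized mechanisms. arXiv:2205.04687, 2022.
\bibitem[Kolotilin et~al.(2017)]{kmzl} A.~Kolotilin, T.~Mylovanov, A.~Zapechelnyuk and M.~Li. Persuasion of a privately informed receiver. \emph{Econometrica}, 85(6):1949--1964, 2017.
\end{thebibliography}

\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma \ref{lem:dictionary}}

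\begin{proof}
Write $\mu\cdot q=\sum_{l\ge1}\mu_lq_l$, and let $\bar v$ be the coordinatewise maximum of the types, so that $|\bar v|\le1$. A message sent with probability $q_l$ in state $\omega_l$ has total probability $p=\mu_0q_0+\mu\cdot q$. Adoption after it contributes $p$ to the sender and $v\cdot q-p$ to the user. So an experiment is a tariff. A menu of experiments is a lottery menu, with one option for each experiment and each set of its messages. It remains to implement the optimal pricing policies. Below, ``type'' means a type present in the segment.

In an optimal tariff, each bundle $q\ne0$ has $\min_vv\cdot q\le p\le\max_vv\cdot q$, since otherwise moving $p$ to the minimum raises revenue. Thus $q_0=(p-\mu\cdot q)/\mu_0\ge0$. These prices add up to at most $|\bar v|\le1$, so the numbers $q_0$ add up to at most $1$. A further message that reveals $\omega_0$ completes the experiment.

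In an optimal lottery menu, delete the unused options other than $(0,0)$. Some type $w$ has zero utility, since otherwise all prices could be raised. So every option has $\mu\cdot q\le w\cdot q\le p\le\bar v\cdot q$. The same formula gives $q_0\in[0,1]$, and the option is one message of a binary experiment. Adoption after the other message yields $|v|-v\cdot q-(1-p)\le|\bar v|-1\le0$. Hence utilities are unchanged, and the sender earns at least the optimal revenue, and therefore exactly that.

In both cases every price is at least $w\cdot q$ for some type $w$, which gives the bound on utilities.
\end{proof}

\subsection{Proof of Lemma \ref{lem:boost}}

\begin{proof}
Take an optimal tariff for the segment $a+Kx$ as in the definition of a ceiling. It has $a\cdot U\le\lambda\cdot(a+Kx)$. By optimality, $Kx\cdot\ell\le(a+Kx)\cdot\ell\le(a+Kx)\cdot\ell^0$. Substitute both bounds in $g\le a\cdot U+x\cdot\ell$.
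\end{proof}

\subsection{Proof of Lemma \ref{lem:line}}

\begin{proof}
Put $C=10^8$. By symmetry, let $Q^0=(1-\tau_0,1)$. A type with $|v|\le C\lambda_v$ meets the bound under every tariff, so delete these types from $S$. Below, ``type'' means a remaining member of $S$, and we may assume there is one.

Let $p^0=\min_vv\cdot Q^0>0$ and $e_v^0=v\cdot Q^0-p^0\in[0,\lambda_v]$, so that $|v|=p^0+e_v^0+\tau_0v_1$. Let $P$ maximize $|v|-C\lambda_v$, and put $\eta=100\lambda_P$. The choice of $P$ has the following consequence.
\begin{quote}
(F) If the prices in a tariff add up to at least $|P|-3\eta$, then every type that buys all its bundles has $\ell_v\le C\lambda_v$.
\end{quote}

\emph{Step 1: a bundle that everyone buys.} Let $R=p^0+\tau_0P_1-\eta$, which lies in $[|P|-2\eta,|P|-\eta]$. Call $v$ \emph{low} if $|v|<R$. If no type is low, sell the whole supply at price $R$ and use (F).

Otherwise, every low type has $\tau_0(P_1-v_1)>\eta$. So $\tau_0>0$, and low types have $v_1<s^0:=P_1-\eta/\tau_0$. Let $L$ be a low type maximizing $\sigma_v=(|P|-|v|)/(P_1-v_1)$. Define
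\[
\tau=\min\{\tau_0,\sigma_L\}>0,\quad Q=(1-\tau,1),\quad p=R-\tau s^0\ge p^0,\quad s=P_1-\eta/\tau\le s^0 .
\]
The slack $e_v=v\cdot Q-p$ satisfies
\[
e_v=e_v^0+(\tau_0-\tau)(v_1-s^0)=|v|-R+\tau(s^0-v_1),
\]
and for low types $e_v-e_P=(\tau-\sigma_v)(P_1-v_1)$. These identities give $e_v\ge0$ for every type. Use the first if $v_1\ge s^0$ or $\tau=\tau_0$, the second if $v_1<s^0$ and $v$ is not low, and the third otherwise. Also $e_P\le2\eta$.

Call $v$ \emph{left} if $v_1<s$. Left types have $e_v\le\lambda_v$. Type $L$ is left, because $\tau(P_1-L_1)=\min\{\tau_0(P_1-L_1),|P|-|L|\}>\eta$, and it has $e_L\le e_P$.

\emph{Step 2: a chain of left types.} Write any bundle as $[t,z]=tQ+z(1,0)$, where $t\ge0$. The supply is $[1,\tau]$, and $v$ values $[t,z]$ at $t(p+e_v)+zv_1$. For left types put
\[
\alpha_v=\frac{(e_v-e_P)^+}{P_1-v_1},\qquad\text{so that }\alpha_L=0 .
\]
A \emph{tariff at rate $r\le P_1$} uses bundles with $z\ge0$ and prices $[t,z]$ at $tp+zr$. Types with $v_1\ge r$ buy everything. A left type buys $[t,z]$ whenever $z\le\alpha_vt$. If it has $v_1\le r$, then
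\begin{equation}\label{eq:left}
\ell_v\le\lambda_v+\sum_{[t,z]\text{ not bought}}(tp+zv_1).
\end{equation}
At rate $s$ the prices add up to $|P|-e_P-\eta$, so (F) covers all types that are not left.

Call a left type \emph{sensitive} if $\tau v_1>10^4\lambda_v$. If there is none, the bundles $[1,0]$ and $[0,\tau]$ at rate $s$ prove the lemma. Otherwise let $w^1$ be a sensitive type with the least $\alpha$. Write $\alpha_i$ and $\lambda_i$ for the values at $w^i$. While $\alpha_{i-1}>3\tau/4$, let $w^i$ minimize $\lambda_v$ among left types with $\alpha_v<\alpha_{i-1}/41$; type $L$ is always a candidate. The process ends at some $m$ with $\alpha_m\le3\tau/4$. The types $w^2,\dots,w^m$ are not sensitive, and $\lambda_2\le\dots\le\lambda_m$. Put $\Lambda=\sum_{i=2}^m\lambda_i\alpha_{i-1}/p$.

\emph{Step 3: $\Lambda\ge2\cdot10^{-6}\tau$.} Let $w^j$ have the largest first coordinate in the chain. Put
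\[
d=\tfrac12(P_1-w_1^j),\qquad g=d(\tau-\alpha_m),\qquad\text{so that }\ \eta<2d\tau\le8g .
\]
Give $w^1$ the mass $x_1=d/w_1^1$, and give $w^i$ the mass $x_i=2d\alpha_{i-1}/p$ for $i\ge2$. Then $\lambda\cdot x\le4\cdot10^{-4}g+2d\Lambda$.

We claim that every tariff has $U_P+x\cdot\ell\ge g$. It suffices that each bundle $q=[t,z]$ contributes at least $\psi=d(z-\alpha_mt)$. This is clear unless $\psi>0$ and the price exceeds $P\cdot q-\psi$. In that case let $i$ be the first index below $m$ with $z\ge2\alpha_it$, or $i=m$ if there is none. Then
\[
(P-w^i)\cdot q\ge(P_1-w_1^i)(z-\alpha_it)\ge2d(z-\alpha_it)\ge\psi ,
\]
so $w^i$ does not buy. Moreover $x_i\,w^i\cdot q\ge dz\ge\psi$. For $i=1$ this follows from $w^1\cdot q\ge zw^1_1$. For $i\ge2$ it follows from $w^i\cdot q\ge tp$ and $z<2\alpha_{i-1}t$. The claim follows.

Next we choose a comparison tariff at rate $w_1^j$. It has $\ell_P^0=e_P+2d\tau\le24g$. If $j=1$, use the bundles $[1,0]$ and $[0,\tau]$. If $j\ge2$, put $z_0=\min\{\tau,\alpha_{j-1}\}$ and $t_0=z_0/\alpha_{j-1}$, and use
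\[
[1-t_0,0],\qquad[t_0,z_0],\qquad[0,\tau-z_0].
\]
The types $w^1,\dots,w^j$ buy the middle bundle. By \eqref{eq:left},
\[
x\cdot\ell^0\le\lambda\cdot x+10^4\cdot2d\Lambda+d(\tau-z_0)+t_0p\sum_{i>j}x_i ,
\]
where the last two terms are absent if $j=1$. The last term is at most $2dz_0/40\le g/5$. The one before it is nonzero only if $3\tau/4<\alpha_{j-1}<\tau$. In that case $\alpha_m<\tau/41$, so the term is at most $d\tau/4\le0.26g$.

Finally, $\lambda_P\le0.08g$. Lemma~\ref{lem:boost}, with unit mass on $P$ and $K=100$, gives
\[
g\le(0.08+0.24+0.26+0.2+0.0404)\,g+10101\cdot2d\Lambda .
\]
Since $g\ge d\tau/4$, this implies $\Lambda\ge2\cdot10^{-6}\tau$. In particular $m\ge2$.

\emph{Step 4: the tariff.} Let $C'=5\cdot10^7$. Choose $t_2,\dots,t_m\ge0$ with $t_2+\dots+t_i=C'\lambda_i/p$ for each $i$, and put $z_i=t_i\alpha_{i-1}/41$. Since $C\lambda_m<|w^m|\le p+(1+10^4)\lambda_m$, we have $\sum_it_i\le1$. Summation by parts gives
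\[
\sum_iz_i\ge\frac{C'}{41}\cdot\frac{40}{41}\,\Lambda\ge\tau .
\]
Scale the bundles $[t_i,z_i]$ down so that the $z_i$ add up to $\tau$. Add a bundle $[t,0]$ to complete the supply, and use rate $s$.

A left type that does not buy the $i$th bundle has $\alpha_v<\alpha_{i-1}/41$. So it is not sensitive, and $\lambda_v\ge\lambda_i$. Taking the largest such $i$ in \eqref{eq:left} gives $\ell_v\le(1+C'+10^4)\lambda_v\le C\lambda_v$. All other types are covered by (F).
\end{proof}

\subsection{Proof of Lemma \ref{lem:fourG}}

\begin{proof}
Consider a bundle $q$ priced at $P\cdot q-e$, and let $\ell_P(q)$ be its contribution to $\ell_P$. We claim that
\[
u_n\cdot q\le\phi_n\eps^{-n}\ell_P(q)+\sum_{j:\ v^j\text{ does not buy}}x_j^*\,P\cdot q .
\]
If $P$ or $v^1$ does not buy, this follows from $u_n\cdot q\le\phi_nP\cdot q$. Otherwise $\ell_P(q)=e\ge0$. If $v^n$ buys, then $u_n\cdot q\le e\eps^{-n}$. If not, let $v^j$ be the first type that does not buy. Since $v^{j-1}$ buys, $a+\phi_{j-1}b\le t+e\eps^{-n}$. Hence
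\[
u_n\cdot q\le a+\phi_nb\le x_j^*(a+\phi_{j-1}b)\le x_j^*\,P\cdot q+\phi_ne\eps^{-n},
\]
which proves the claim. A type $v^j$ that does not buy loses $v^j\cdot q\ge(1-O(\eps))P\cdot q$. Sum over the bundles, and note that the numbers $u_n\cdot q$ add up to $1-\rho_n=\frac12$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:extend}}

\begin{proof}
For $J=1$, use the bundles $(1-\frac1{2n},0,1)$ and $(\frac1{2n},0,0)$.

Let $J\ge2$. Good $1$ has total size $\kappa$, so it suffices to arrange three things:
\begin{itemize}
\item the total $t$ rejected by each $j<J$ does not grow;
\item the total $a$ rejected by $1$ grows by at most $1/n$;
\item the total $t$ rejected by $J$ is at most $6\phi_{J-2}/\phi_{J-1}$.
\end{itemize}
The \emph{acceptors} of a bundle are the indices $j<J$ that accept it. When $b\ge0$ they form an initial interval $\{1,\dots,l\}$, and we call $l\ge0$ the \emph{rank} of the bundle.

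\emph{Step 1: minimizing the imbalance.} Consider the divisions in which no $j<J$ rejects more $t$ than originally, and $1$ rejects no more $a$. Take one that minimizes $\sum|b|$. The minimum exists, because merging bundles with the same acceptors reduces the problem to a linear program. If every $b$ is zero, go to Step 3. Otherwise let $q$ have the largest rank, say $i$, among bundles with $b>0$.

We claim that every bundle $q'$ with $b<0$ has an acceptor $j>i$ that is \emph{tight}, meaning $u_j\cdot q'=0$. Suppose not. Move a small amount $\epsilon$ of $b$ from $q$ to $q'$. If $q'$ has a tight acceptor, then $i\ge1$ and $q'$ has $a>0$; in that case also move $\phi_i\epsilon$ of $a$ from $q'$ to $q$. Both bundles keep their acceptors. Indeed, the tight acceptors of $q'$ are at most $i$, and the acceptors of $q$ below $i$ are not tight. No $t$ moves, and $a$ moves only into a bundle that $1$ accepts. This lowers $\sum|b|$, a contradiction.

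So $i\le J-2$, and every bundle with $b<0$ has $|b|\le a/\phi_{i+1}$. The positive values of $b$ therefore add up to at most $1/\phi_{i+1}$.

\emph{Step 2: bundles with $b>0$.} Split such a bundle, of rank $l$, into $(0,b,t')$ and $(a,0,t-t')$, where $t'=\phi_lb/\rho_l\in[b,t]$. Both parts are accepted by $1,\dots,l$. Set the first parts aside. Their total $t$ is at most $2\phi_i/\phi_{i+1}\le2\phi_{J-2}/\phi_{J-1}$.

\emph{Step 3: bundles with $b\le0$ that $J$ rejects.} Suppose first that $J-1$ accepts such a bundle $q$. Then $u_J\cdot q\le\min\{a,t/(2n)\}$. Split off $u_J\cdot q$ units of good $1$. The rest keeps its acceptors and is accepted by $J$. At most $1/(2n)$ units are split off in total.

Suppose next that $J-1$ rejects it. If $t<4\phi_{J-2}a/\phi_J$, leave it alone. Such bundles have total $t$ at most $4\phi_{J-2}/\phi_J$. Otherwise put $b'=b+a/\phi_J\in(0,a/\phi_J]$ and $t'=2\phi_{J-2}b'\le a/(2n)$. Split the bundle into
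\[
(a-t',\,-a/\phi_J,\,t-t'),\qquad(0,b',t'),\qquad(t',0,0).
\]
These are valid bundles, since $t-t'\ge a/\phi_J$ and $t'\ge b'$. The first keeps its acceptors and is accepted by $J$. The second is accepted by all $j\le J-2$, and $J-1$ rejected the original anyway. The third parts contain at most $1/(2n)$ units of good $1$ in total.

In the second case, each original bundle leaves $J$ rejecting at most $4\phi_{J-2}a/\phi_J$ of $t$, whether it was split or left alone. Together with Step 2, $J$ rejects total $t$ at most $6\phi_{J-2}/\phi_{J-1}$. All three requirements hold.
\end{proof}

\subsection{Proof of Lemma \ref{lem:collapse}}

\begin{proof}
We begin with the tariffs. For ordinary $j$, the bundle $B_j+(1-\gamma)(Y_j+Z_j)+T$ is worth either $2-\gamma$ or $0$ to every type. The bundle $B_H+(1-\gamma)T$ is worth either $1$ or $0$. Price each at its positive value. The bundle of $j$ uses $c_j$ units of $T$. Scale the bundle of $i$ by $1-1/(2c_i)$, so that the supply of $T$ suffices. Sell each leftover good separately at $1$ per unit. The only loss is that $i$ forgoes $1/(2c_i)$ units of $B_i$.

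For the inequality, consider a bundle with price $p$ and amounts $\beta_i,y_i,z_i,h$ of $B_i,Y_i,Z_i,T$, where $y_H=z_H=0$. Let $A$ be its set of buyers and $V_i$ its value to $i$. Put
\[
\Delta=\sum_{i\in A}(V_i-p)+\sum_{i\notin A}(V_i-\gamma\beta_i).
\]
All terms are nonnegative. So buyers have $V_i\le p+\Delta$, and any type with $V_i-\gamma\beta_i>\Delta$ buys. We claim that
\begin{equation}\label{eq:short}
\sum_{i\in A}c_i\beta_i\le h+100\Delta .
\end{equation}
We may assume $\sum_i\beta_i>100\Delta$. Let
\[
f_{r,0}=0,\qquad f_{r,1}=\sum_{r(i)=r}(\beta_i+y_i),\qquad f_{r,2}=\sum_{r(i)=r}(\beta_i+z_i).
\]
An ordinary type with string $\xi$ has value $\sum_rf_{r,\xi_r}$ plus an individual term $\gamma\beta_i+y_i+z_i$. Let $F=f_{r,m}$ be the largest of the numbers $f$. Then $F>33\Delta$, and the individual terms add up to at most $6F$.

Suppose that $f_{r',m'}>\Delta$ for some $r'\ne r$. The types with $\xi_r=m$ and $\xi_{r'}=m'$ buy, so $p\ge F+f_{r',m'}-\Delta$. The seven types whose only nonzero entry is $\xi_{r'}=m'$ also buy. Each of them therefore has an individual term of at least $F-\Delta$. This gives $7(F-\Delta)\le6F$, a contradiction.

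Hence the goods $B_i,Y_i,Z_i$ with $r(i)\ne r$ have total amount at most $4\Delta$, of which the $B_i$ account for at most $2\Delta$. Let $\beta,y,z$ be the sums of $\beta_i,y_i,z_i$ over $r(i)=r$. Then $\beta>98\Delta$, so all types in $N_{r,1}\cup N_{r,2}$ buy. It follows that
\[
\beta+y-\Delta\le p\le\beta+y+4\Delta,\qquad z\le y+5\Delta .
\]
If $H$ buys, then $V_H\ge p$ gives $h\ge\sum_{r(i)=r}c_i\beta_i-5\Delta\ge\sum_ic_i\beta_i-7\Delta$. If $H$ does not buy, then $y\le\Delta$ and $z\le6\Delta$. Every ordinary $i$ with $r(i)=r$ then has $V_i\le\gamma\beta+11\Delta<p$, so the left side of \eqref{eq:short} is at most $2\Delta$. This proves \eqref{eq:short}.

Now sum over the bundles of a tariff. Let $\bar\Delta\ge\sum_iU_i$ be the total of $\Delta$, and let $m_i$ be the amount of $B_i$ that $i$ does not buy. The supply of $T$ and \eqref{eq:short} give $\sum_ic_im_i\ge\frac12-100\bar\Delta$. Therefore
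\[
\sum_ic_i\ell_i\ge\gamma\sum_ic_im_i+(1-\gamma)\bar\Delta\ge\frac\gamma2+(1-101\gamma)\bar\Delta\ge\frac\gamma2+\frac12\sum_iU_i .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:menuG}}

\begin{proof}
Fix a lottery menu. Write the allocation of $v=\langle s,h\rangle$ as $(1-r_v-t_v,\ 1-r_v)$. Let $D_v=t_v+2r_v$ be the total quantity withheld, so that $D_v\ge\max\{t_v,r_v\}$ and $r_v\ge0$. For small $\eps$ we have $\ell_v\ge\frac23D_v$.

Put $Y_v=U_v/\eps-h$. Since $v'=\langle s',h'\rangle$ can take the option of $v$,
\begin{equation}\label{eq:ic}
Y_{v'}\ge Y_v+(s'-s)t_v-(h'-h)r_v .
\end{equation}
Taking $v=A_i$ and $v'=P$ gives $Y_{A_i}\le E:=U_P/\eps+n\sum_jD_{A_j}$.

For $v=N_i$ with $i\ge2$, average \eqref{eq:ic} over $v'=N_{i-1}$ and $v'=A_i$, with weights $\delta$ and $1-\delta$. The terms in $t_v$ cancel, because $(1-\delta)d=\delta$. We get
\[
Y_{N_i}\le\delta Y_{N_{i-1}}+(1-\delta)E+2H_iD_{N_i}.
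\]
For $v=N_1$ and $v'=A_1$ we get $Y_{N_1}\le E+dt_v+2\delta r_v\le E+dD_{N_1}\le E+2H_1D_{N_1}$.

Iterating, and using $U_{N_n}\ge0$,
\[
n\delta^{2n}=b_n\le Y_{N_n}\le E+2\delta^n\sum_i\delta^{i-1}D_{N_i}.
\]
After division by $\delta^n$, the right side is at most $x^*\cdot\ell$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:menurent}}

\begin{proof}
In this proof utilities are measured in units of $\eps$, and prices are not.

\emph{Step 1: options aimed at one type.} Let $o(\eta)$ be the whole supply at price $2-\eps\eta$. It gives $\langle s,h\rangle$ utility $\eta+h$. For $0<y\le3nc_j$, put $t=y/d$ and $r=nt/H_{j-1}$. Let $o_j(y,\eta)$ have allocation $(1-r-t,\,1-r)$, priced so that $\langle s,h\rangle$ gets utility
\[
\eta+h+f(s,h),\qquad\text{where }f(s,h)=t(s-s_j+d)-r(h+b_j).
\]
Here $t\le3nc_{j-1}$ and $r\le3n^2\delta^{n+2-j}\le3n^2\delta^2$. For bounded $\eta$, the price is $2-2r-t+O(\eps)\ge2-\Delta_j-O(\eps)$, where
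\[
\Delta_1=4n\delta^n,\qquad\Delta_j=7n^2\delta^{n+2-j}\quad(j\ge2).
\]
The numbers $\Delta_j$ increase with $j$. The function $f$ has three properties.
\begin{enumerate}
\item[(a)] It is negative at $P$ and at every $A_l$. For $l<j$ this uses $rH_l\ge nt$.
\item[(b)] $f(N_j)=y$.
\item[(c)] $f(N_{j-1})<y/\delta+c_{j-1}/2$, and $f(N_l)<c_l/2$ for $l\le j-2$.
\end{enumerate}
To see (c), note that $f(N_l)\le t(j-l+d)+rb_l$ and $rb_l<c_l/4$. For $l=j-1$ the first term equals $y/\delta$. For $l\le j-2$ it is at most $3n^2\delta c_l<c_l/4$.

\emph{Step 2: a menu with no rent for $P$.} Let $\pi^*$ consist of $(0,0)$, $o(0)$, and $o_j((3n-j)c_j,0)$ for all $j$. By (a), $P$ and every $A_l$ pay $2$. By (b), $N_l$ gets utility $(3n-2l)c_l\ge nc_l$ from $o_l$. By (c), it strictly prefers $o_l$ to every $o_j$ with $j>l$. So it pays at least $2-\Delta_l-O(\eps)$.

\emph{Step 3: cutting the rent of $P$.} Let $\pi$ be optimal in $x$. By Lemma~\ref{lem:dictionary}, all types present have $U_v=O(\eps)$. So we may assume that $P$ is present and that $U_P=4\eps\zeta$, with $0<\zeta=O(1)$. Form a new menu from $(0,0)$ and the following options:
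\begin{itemize}
\item every mixture $(1-\frac1n)o+\frac1no^*$ with $o\in\pi$ and $o^*\in\pi^*$, with its price raised by $\eps\zeta$;
\item $o(3\zeta)$;
\item $o_j(b_j-3\zeta,3\zeta)$ for each $j$ with $3c_j<3\zeta<b_j$. This excludes $j=1$.
\end{itemize}
A type's best mixture combines its choices from $\pi$ and $\pi^*$.

By (a), $P$ and each $A_l$ choose either a mixture or $o(3\zeta)$. Type $P$ paid at most $2-4\eps\zeta$ under $\pi$, so it now pays at least $\eps\zeta$ more. Every type paid at most $2+O(\eps)$ under $\pi$, so the payment of $A_l$ falls by at most $O(\eps)$.

Type $N_l$ gets nonnegative utility from one of the listed options. If $c_l\ge\zeta$, its best mixture gives at least $c_l-\zeta$. If $b_l\le3\zeta$, it can take $o(3\zeta)$. In the remaining case $o_l$ is on the menu and gives it zero.

Moreover, $N_l$ gets negative utility from every listed $o_j$ with $j>l$. For $l\le j-2$, (c) bounds this utility by $b_j-b_l+c_l/2<0$. For $l=j-1$, (c) and $\zeta>c_j$ bound it by
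\[
3\zeta-b_{j-1}+\frac{b_j-3\zeta}\delta+\frac{c_{j-1}}2=\frac32c_{j-1}-3\zeta\,\frac{1-\delta}\delta<0 .
\]
So $N_l$ chooses a mixture, $o(3\zeta)$, or some $o_j$ with $2\le j\le l$. Its payment falls by at most $\Delta_1/n+O(\eps)$ if $l=1$, and by at most $\Delta_l+O(\eps)$ otherwise.

Since $\pi$ is optimal,
\[
x_P\,\eps\zeta\le\frac{\Delta_1}n\,x_{N_1}+\sum_{l\ge2}\Delta_l\,x_{N_l}+O(\eps)\sum_{v\ne P}x_v .
\]
Multiply by four and add the rents of the other types.
\end{proof}

\end{document}
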